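\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\allowdisplaybreaks

\title{\LARGE \bf
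Learning Nash Equilibria in Time-Varying Network Games without Monotonicity, at a Rate Independent of the Population Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated network games in which links and participation are redrawn in every round and each agent observes only a noisy version of its own local aggregate. Existing convergence guarantees for this model require strong monotonicity. We show that equilibria can be learned without any such condition. We construct an uncoupled learning rule, based on a public random signal, under which play converges almost surely to the set of Nash equilibria of the game on the expected network. This holds for all convex Lipschitz costs, any strength of network effects and any directed expected network. For strategies of fixed dimension, the expected regret of each agent falls below $\epsilon$ after $\mathrm{poly}(1/\epsilon)$ rounds, uniformly in the network and in the number $N$ of agents. We also prove that the public signal is necessary: without it, every rule needs $\Omega(\log N)$ rounds, even in linear quadratic games on the complete graph.
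\end{abstract}

\section{INTRODUCTION}

In an online market, a power grid or a social platform, each agent reacts to the combined behavior of a changing set of other agents. It knows its own cost and can measure that combined behavior. It typically knows nothing about who its neighbors are, what they want, or how they are connected. Nash equilibrium is a credible target for such a system only if it can be reached with this little information, and in a time that does not grow with the system.

Al Taha, Rokade and Parise \cite{atrp23,atrp24} introduced a model of this situation and proved that gradient play converges in it, provided that the game is strongly monotone. This condition forces the equilibrium to be unique. It excludes coordination problems with several equilibria, as well as markets in which strong cyclic effects make gradient play oscillate. Some restriction might seem unavoidable, since in general games uncoupled learning takes time exponential in the number of players \cite{hartmansour,br17}.

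In this paper, we ask which network games can be learned from local aggregates at a rate independent of the population size. With a public random signal, the answer is all of them, under the usual convexity and Lipschitz conditions.

\subsection{Main contributions}

Our main result, Theorem~\ref{thm:main}, gives one learning rule under which the expected regret of every agent in round $k$ is $O(k^{-c})$. The constants depend only on the dimension of the strategies, the scale of the costs and the noise level. We assume no monotonicity, contraction, potential, uniqueness or genericity, and the network need not be symmetric or connected. Agents do not know the network, the population size or the costs of others, and they have no communication channel besides the game itself. As corollaries, we obtain both conclusions of \cite{atrp23} without its spectral condition: almost sure convergence of play, now to the set of equilibria, and approximate equilibrium in the realized stage games.

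The rule uses a public signal that carries no information about the game. Theorem~\ref{thm:lower} shows that no rule can do without it.

These results concern the number of rounds. The exponent $c$ that we obtain is very small, and the computation between rounds is not polynomial in $1/\epsilon$.

\subsection{Related works}

\textit{Learning in network games} has mostly been analyzed through monotone variational inequalities \cite{po19}. The closest works are \cite{atrp23}, on linear quadratic games over random networks with random participation, and \cite{atrp24}, which treats smooth strongly monotone games and derives rates. Noisy last-iterate rates are also known for co-coercive games \cite{chandak}. For \textit{graphon and mean-field games} \cite{po23}, rates have been obtained under monotonicity \cite{zhangmono,yardim} or contraction \cite{zhangunknown}. The last of these works allows an unknown graphon, which a central learner estimates from sampled agents.

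In \textit{general games}, smooth uncoupled dynamics need not converge \cite{hmc03}. Randomized search does reach approximate equilibria \cite{fy06,gl07}, but every uncoupled procedure needs exponential time in the worst case \cite{hartmansour,br17}. For population games that are weakly acyclic, Arieli and Young \cite{ay16} obtain convergence times bounded in the population size by means of aggregate shocks. For binary-action games in which each player has influence at most $1/N$ on any other, Goldberg, Marmolejo-Coss\'io and Wu \cite{gmw} reach regret close to $1/8$ in $O(\log N)$ rounds. They need neither aggregates nor a public signal. We use both, and we obtain arbitrarily small regret.

Our \textit{techniques} borrow from several areas. Best responding to a common forecast chosen as a fixed point is an idea of Kakade and Foster \cite{kf08}. Fitting a synthetic population by multiplicative weights follows Hardt and Rothblum \cite{hr10}. Our potential function is the one behind the weak regularity lemma of Frieze and Kannan \cite{fk99}. Cutting off a message at a random time comes from the coordinated attack problem \cite{vl96}, agreeing on a point of a convex hull from multidimensional agreement \cite{mhvg15}, and separating messages by random signs from sketching \cite{ccf02}. The main difficulty here is that a common forecast presupposes common observations. Local aggregates on an unknown directed network provide none, and parts of the population may never hear each other.

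\subsection{Paper organization}

Section~\ref{sec:recap} recalls the model. Section~\ref{sec:main} states the convergence results, and Section~\ref{sec:rule} constructs the learning rule. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\subsection{Notation}

For a vector or matrix, $\|\cdot\|$ is the largest absolute value of an entry. We write $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The $a$th entry of a vector $v$ is $[v]_a$, and $\Id$ is the identity matrix. The operator $\Pi$ clips every entry to $[-1,1]$. The mass of a set $\Bcal\subseteq\Ncal:=\{1,\dots,N\}$ is $\mu(\Bcal):=|\Bcal|/N$. Given a matrix $W$, the weight of $i$ on $\Bcal$ is $W_i(\Bcal):=\sum_{j\in\Bcal}W_{ij}$.

\section{RECAP ON GAMES OVER TIME-VARYING NETWORKS}\label{sec:recap}

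\subsection{One shot game}

Each agent $i\in\Ncal$ chooses $s_i\in\Scal_i\subseteq\Rset^n$. We view a profile $s$ as an $N\times n$ matrix. Agent $i$ pays $J_i(s_i,(Ws)_i)$, where $(Ws)_i=\sum_jW_{ij}s_j$ is its local aggregate.

\begin{assumption}[Game]\label{a:game}
For all $i,j\in\Ncal$:
\begin{enumerate}[label=(\roman*)]
\item $\Scal_i\subseteq[-1,1]^n$ is nonempty, convex and compact;
\item $J_i:\Scal_i\times[-1,1]^n\to[0,1]$ is continuous, convex in its first argument, and $|J_i(x,z)-J_i(x,z')|\le\|z-z'\|$;
\item $W_{ii}=0$ and $0\le W_{ij}\le1/N$.
\end{enumerate}
\end{assumption}

Condition (iii) is the scaling used in \cite{atrp23,atrp24}. It implies $W_i(\Bcal)\le\mu(\Bcal)$ and $\|W\|_F\le1$. The unit bounds in (i) and (ii) are a normalization. In particular, after a rescaling that does not depend on $N$, they cover the linear quadratic (LQ) costs
\[
J_i(x,z)=\tfrac12x^\top Q_ix-x^\top(\theta_i+\alpha z)
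\]
with bounded $Q_i\succeq0$, bounded $\theta_i$ and \emph{any} fixed $\alpha\in\Rset$.

\begin{definition}[Regret]
Let
\begin{align*}
\rho_i(x,z)&:=J_i(x,z)-\min_{x'\in\Scal_i}J_i(x',z),\\
R_i(s)&:=\rho_i(s_i,(Ws)_i).
\end{align*}
A profile $s$ is an $\epsilon$-Nash equilibrium if $R_i(s)\le\epsilon$ for all $i$, and a Nash equilibrium if this holds with $\epsilon=0$.
\end{definition}

Note that $\rho_i$ takes values in $[0,1]$, is convex in $x$ and is $2$-Lipschitz in $z$.

\subsection{Learning dynamics in repeated games}\label{sec:model}

At the start of each round $k=0,1,\dots$, a \emph{public signal} $\omega^k$ is drawn uniformly from $[0,1]$, independently of the past. The agents then choose a profile $s^k$, and agent $i$ receives feedback $y_i^k\in\Rset^n$. Let $\Fcal_k$ be the history up to and including $\omega^k$ and $s^k$.

\begin{assumption}[Feedback]\label{a:feedback}
For some $\sigma\ge1$ and all $i,k$,
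\[
\E[y_i^k\mid\Fcal_k]=(Ws^k)_i,\qquad \E[\|y_i^k\|_2^2\mid\Fcal_k]\le\sigma^2 .
\]
\end{assumption}

This includes the model of \cite{atrp23}. There, links $A^k_{ij}\in[0,1]$ with means $\bar A_{ij}$ and participation indicators $P^k_{jj}\sim\mathrm{Ber}(\bar P_{jj})$ are drawn independently in every round, with $A^k_{ii}=0$. The realized aggregate is
\begin{equation}\label{eq:realized}
z_i^k=\frac1N\sum_{j}A^k_{ij}P^k_{jj}s_j^k .
\end{equation}
Suppose that agent $i$, when present, sees $z_i^k$ plus independent centered noise of second moment at most $v$. Let $y_i^k$ be this observation divided by $\bar P_{ii}$, or zero if $i$ is absent. Then Assumption~\ref{a:feedback} holds with $W=\bar A\bar P/N$ and $\sigma^2=(n+v)/\min_i\bar P_{ii}$. For an absent agent, $s_i^k$ is the strategy that it would use if present.

\begin{definition}[Learning rule]
A learning rule specifies $s_i^k\in\Scal_i$ as a function of $(J_i,\Scal_i)$, of $y_i^0,\dots,y_i^{k-1}$ and of $\omega^0,\dots,\omega^k$.
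\end{definition}

The signals can be thought of as a random seed shared before the game starts. Projected gradient play is a rule that ignores them. For LQ costs and suitable diminishing step sizes, it converges almost surely if $\min_i\lambda_{\min}(Q_i)$ exceeds $|\alpha|$ times the spectral norm of $W$ \cite[Propositions 1 and 2]{atrp23}.

\section{GAMES WITHOUT MONOTONICITY}\label{sec:main}

\subsection{Motivating example}

\begin{example}[Cyclic pricing game]
Consider a market as in \cite[Example 1]{atrp23}, with three product categories of equal size arranged in a cycle. Prices are measured from a reference level and lie in $[-1,1]$. Let $W_{ij}=1/N$ if the category of $j$ follows that of $i$, and $W_{ij}=0$ otherwise. Before normalization, let $J_i(x,z)=\frac12x^2+9xz$.

If $x_a$ is the average price in category $a$, the best response in that category is $\Pi[-3x_{a+1}]$. A composition of three nonincreasing maps has at most one fixed point, so $s=0$ is the only equilibrium. Start gradient play with equal prices within categories and exact feedback. While the projection is inactive, a step of size $\delta>0$ multiplies the norm of the component of $(x_1,x_2,x_3)$ orthogonal to $(1,1,1)$ by
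\[
\big((1+\delta/2)^2+27\delta^2/4\big)^{1/2}>1 .
\]
Whatever the step sizes, play cannot converge to the equilibrium unless the three prices become exactly equal.
\end{example}

\subsection{Convergence guarantees}

The next result shows that such failures are not caused by a lack of information.

\begin{theorem}\label{thm:main}
For every $n$ there are constants $C,c>0$ with the following property. For every $\sigma\ge1$ there is a learning rule such that, for every $N$, every game and feedback satisfying Assumptions~\ref{a:game} and~\ref{a:feedback}, every nonempty $\Ical\subseteq\Ncal$ and every $k\ge1$,
\begin{equation}\label{eq:main}
\E\Big[\sup_{k'\ge k}\max_{i\in\Ical}R_i(s^{k'})\Big]\le C(1+\ln|\Ical|)\Big(\frac{\sigma^2}{k}\Big)^{c}.
\end{equation}
\end{theorem}

Taking $\Ical=\{i\}$, the expected regret of each agent is at most $\epsilon$ from round $\sigma^2(C/\epsilon)^{1/c}$ on, whatever the population size. Taking $\Ical=\Ncal$ controls all agents simultaneously at the cost of a logarithmic factor. The bound applies to the strategies actually played in every round, including rounds used for exploration.

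\begin{corollary}\label{cor:as}
Under the rule of Theorem~\ref{thm:main}, the distance from $s^k$ to the set of Nash equilibria of the game on $W$ tends to zero almost surely.
\end{corollary}

Play is also nearly optimal against the network and population realized in each round.

\begin{corollary}\label{cor:stage}
In the model \eqref{eq:realized}, the same rule satisfies
\begin{multline*}
\E\Big[\max_{i\in\Ncal}\rho_i(s_i^k,z_i^k)\Big]\\
\le C(1+\ln N)\Big(\frac{\sigma^2}{k}\Big)^{c}+\sqrt{\frac{2\ln(2nN)}{N}} .
\end{multline*}
\end{corollary}

The last term has the same order in $N$ as the guarantee proved in \cite[Corollary 2]{atrp23} for strongly monotone LQ games.

\begin{remark}
Our proof gives $1/c=O(n)$, with $1/c$ in the hundreds already for $n=1$. We have not tried to optimize it. If there are several equilibria, Corollary~\ref{cor:as} does not assert convergence to a single one.
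\end{remark}

\section{LEARNING DYNAMICS}\label{sec:rule}

The core of the rule is a search of fixed length for an approximate equilibrium. Each agent stores some aggregates that it has observed, its \emph{features}. It conjectures that its next aggregate will be a linear combination of them, and best responds. The coefficients, called the \emph{plan}, are a fixed point of a shared model of the population.

If the conjectures are confirmed, the agents stop. If they are refuted, there are two possible reasons. The model may be wrong, and then a no-regret update improves it. Or the features may be too poor, and then storing a new aggregate captures more of the network. Since $\|W\|_F\le1$, the second case cannot occur often.

To keep the model shared, agents must agree on its updates. This is impossible for the whole population, so we let it split into classes. We show that one class is always almost unaffected by the others, and that a definite mass of agents can therefore stop for good. The remaining agents then start again.

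\subsection{Parameters and queries}

Fix an accuracy $\gamma\in\{1/4,1/8,\dots\}$ and let
\[
m:=8n\gamma^{-5},\quad \xi:=\frac{\gamma}{52nm},\quad \Lambda:=\xi\mathbb Z\cap[-1,1].
\]
To \emph{round} a number is to take a nearest point of $\Lambda$, with a fixed rule for ties.

Let $\Zcal:=(\gamma\mathbb Z\cap[-1,1])^n$. A table $\Zcal\to[-1,1]^n$ defines a continuous map on $\Rset^n$ by multilinear interpolation at $\Pi[z]$. Its value at $z$ is a convex combination of the entries at grid points within $\gamma$ of $\Pi[z]$. Let $r_i:\Rset^n\to\Scal_i$ be the map defined by a table of best responses of agent $i$. By the convexity and Lipschitz continuity of $\rho_i$,
\begin{equation}\label{eq:response}
\rho_i(r_i(z),z')\le2\gamma+2\|z-z'\|
\end{equation}
for all $z\in\Rset^n$ and $z'\in[-1,1]^n$.

Let $\Dcal$ be the set of maps defined by tables with values in $\Lambda^n$. Each $r_i$, and each constant map into $[-1,1]^n$, is uniformly within $\xi$ of a member of $\Dcal$. The set of \emph{types} is $\Xcal:=\Dcal\times\Lambda^m$. It does not depend on the game, and $\ln|\Xcal|=(n|\Zcal|+m)\ln|\Lambda|$. The remaining parameters are
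\begin{gather*}
T:=\lceil32n^2m^2\gamma^{-2}\ln(2|\Xcal|)\rceil,\\
M:=\gamma^{-1}mT(1+nm|\Lambda|),\\
\eta:=\frac{\xi}{3M},\qquad K:=\frac{M}{\gamma\eta},\qquad \tau:=\frac{\xi\eta}{8nmK}.
\end{gather*}

We first describe the search in an \emph{ideal model} with two kinds of queries. Section~\ref{sec:implement} implements them by play.
\begin{itemize}
\item \emph{Play query.} Each agent $j$ submits $s_j\in\Scal_j$, and each agent $i$ is told $(Ws)_i$.
\item \emph{Sum query.} Each agent $j$ submits a string $\kappa_j$, its \emph{tag}, and a number $f_j\in[-1,1]$. Each agent $i$ is told $\sum_{j:\kappa_j=\kappa_i}W_{ij}f_j$.
\end{itemize}
Every answer may have an error of norm at most $\tau$. The errors can be random and depend arbitrarily on the past. The search also makes public random draws, each independent of everything that precedes it.

An agent is either \emph{active} or \emph{locked}. A locked agent stays locked until the search ends. It submits a frozen strategy to play queries and $f_j=0$ to sum queries. Agent $i$ is \emph{inert} if $\Scal_i$ has diameter less than $\gamma$ in the norm $\|\cdot\|$. Inert agents are locked from the start at arbitrary strategies, and all others start active. A \emph{class} is the nonempty set of all active agents with a given tag.

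\subsection{Relays and agreement}

A \emph{value} is a matrix in $[-1,1]^{n\times m}$.

\textit{Averaging step with threshold $\theta\in\{\eta,\gamma\}$.} Some active agents $j$ send values $U_j$. Let $\Bcal$ be the set of senders in the class of agent $i$. With $nm+1$ sum queries, $i$ obtains estimates $\hat w$ of $W_i(\Bcal)$ and $\hat U$ of $\sum_{j\in\Bcal}W_{ij}U_j$. If $\hat w\ge\theta$, then $i$ \emph{hears} and receives the value $\Pi[\hat U/\hat w]$. An agent that does not hear has $W_i(\Bcal)\le2\theta$. An agent that hears has $W_i(\Bcal)\ge\theta/2$ and
\begin{equation}\label{eq:average}
\Big\|\Pi[\hat U/\hat w]-\sum_{j\in\Bcal}\frac{W_{ij}}{W_i(\Bcal)}U_j\Big\|\le\frac{2\tau}{\theta},
\end{equation}
since the errors in $\hat U$ and $\hat w$ each contribute at most $\tau/\hat w$.

\textit{Relay.} Some active agents take part, and a subset $\Ical_0$ of them, the \emph{seeds}, carry values. For $\ell=1,\dots,K$, run an averaging step with threshold $\eta$ and senders $\Ical_{\ell-1}$. Form $\Ical_\ell$ by adding to $\Ical_{\ell-1}$ the other participants that hear, each carrying the value that it received. \emph{Afterwards}, draw $\ell^\star$ publicly and uniformly from $\{1,\dots,K\}$. The agents in $\Ical_{\ell^\star}$ are \emph{informed}, and the others discard anything that they received. The relay is \emph{clean} if $\mu(\Ical_{\ell^\star}\setminus\Ical_{\ell^\star-1})\le\eta$.

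\begin{lemma}[Relay]\label{lem:relay}
\begin{enumerate}[label=(\roman*)]
\item[]
\item Given the past, a relay is clean with probability at least $1-\gamma/M$.
\item In a clean relay, each uninformed participant has weight at most $3\eta$ on the informed agents of its class.
\item The value carried by an informed agent is within $\xi/(4nm)$ of the convex hull of the seed values in its class.
\end{enumerate}
\end{lemma}

\textit{Agreement.} Every active agent starts with a value. The $nm$ entries are treated one after another. For each entry, all active agents start unassigned. For each $b\in\Lambda$ in increasing order, the unassigned agents run a relay whose seeds are those whose entry rounds to $b$. The informed agents are assigned $b$ and adopt the value that they carry. Every agent is assigned, at the latest when it becomes a seed. Once all $b$ have been treated, each agent appends its assignment to its tag. An agent's \emph{output} is the matrix of its $nm$ assignments, which can be read from its tag.

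\begin{lemma}[Agreement]\label{lem:agree}
Let $\Ccal$ be a class at the start of an agreement whose relays are all clean. At the end there is a class $\Ccal'\subseteq\Ccal$ such that $W_i(\Ccal\setminus\Ccal')\le3nm|\Lambda|\eta$ for all $i\in\Ccal'$, and whose output is within $\xi$ of the convex hull of the initial values in $\Ccal$.
\end{lemma}

\subsection{The search}

A plan is a matrix $H\in[-1,1]^{n\times m}$, with columns $H_1,\dots,H_m$. Under this plan, the type $x=(r,\phi)\in\Xcal$ plays $g_H(x):=r(H\phi)$.

The search has $1/\gamma$ \emph{stages}. A stage consists of a screening step and $m$ \emph{phases}, and a phase consists of $T$ \emph{trials} and a feature update. This schedule is fixed and contains exactly $M$ relays.

\textit{Screening.} Let $\Acal$ be the set of active agents. They erase their tags and set their features to $\phi_i:=0\in\Lambda^m$. A play query, to which they submit arbitrary strategies, returns $\hat z_i$. A sum query estimates $W_i(\Acal)$. If this estimate is below $6\gamma$, agent $i\in\Acal$ locks at $r_i(\hat z_i)$.

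\textit{Trial $t$ of a phase.} Each active agent $i$ does the following.
\begin{enumerate}[label=(\alph*)]
\item \emph{Plan.} Let $H^u$ and $V^u$, $u<t$, be its plans and outputs in the earlier trials of this phase. For $h=1,\dots,m$ and $x\in\Xcal$, put $G_h^u(x):=(V_h^u)^\top g_{H^u}(x)$ and
\begin{equation}\label{eq:hedge}
\nu_h^t(x):=\frac{\sinh\big(\beta\sum_{u<t}G_h^u(x)\big)}{\sum_{x'\in\Xcal}\cosh\big(\beta\sum_{u<t}G_h^u(x')\big)},
\end{equation}
where $\beta:=\sqrt{2\ln(2|\Xcal|)/(n^2T)}$. The plan $H^t$ is the lexicographically smallest solution of
\begin{equation}\label{eq:fixed}
H_h=\sum_{x\in\Xcal}\nu_h^t(x)\,g_H(x),\quad h=1,\dots,m.
\end{equation}
A solution exists by Brouwer's theorem, because $\sum_x|\nu_h^t(x)|\le1$. By induction on $t$, the plan depends only on the tag.

\item \emph{Test.} It submits $r_i(H^t\phi_i)$ to a play query and is told $\hat z_i^t$. It also estimates its weight on active agents of other classes, as the difference of two sum queries, one of them with blank tags. It \emph{complains} if this estimate exceeds $\gamma$ or if $\|\hat z_i^t-H^t\phi_i\|>\gamma$. Let $e_i\in\Rset^n$ be a signed coordinate vector with $e_i^\top(\hat z_i^t-H^t\phi_i)=\|\hat z_i^t-H^t\phi_i\|$.

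\item \emph{Lock.} The complaining agents send the values $e_i\phi_i^\top$ in an averaging step with threshold $\gamma$. The agents that hear, with the values that they receive, are the seeds of a relay among all active agents. If $i$ neither complains nor is informed, it locks at $r_i(H^t\phi_i)$.

\item \emph{Agree.} If still active, it enters an agreement, with the value that it carries if it is informed and with value zero otherwise. Its output is $V^t$.
\end{enumerate}

\textit{Feature update of phase $d$.} A pair $(t,a)$ is drawn publicly and uniformly from $\{1,\dots,T\}\times\{1,\dots,n\}$. Each active agent sets $[\phi_i]_d$ to the rounding of $[\hat z_i^t]_a$.

The first of the next two lemmas shows that locking is safe in every class, whatever the active agents do later.

\begin{lemma}[Safety]\label{lem:safe}
Suppose that all relays are clean and that a non-inert agent $i$ locks at some step. Then $R_i(s)\le32\gamma$ for every profile $s$ that agrees with all strategies frozen by the end of that step.
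\end{lemma}

Call a stage \emph{stalled} if some agent is active after its screening, all its relays are clean, and the agents that lock during it have mass less than $\gamma$.

\begin{lemma}[Progress]\label{lem:progress}
Given the past, a stage is stalled with probability at most $\gamma^2$.
\end{lemma}

By a union bound, with probability at least $1-2\gamma$ all relays are clean and no stage is stalled. Each of the $1/\gamma$ stages then either locks mass at least $\gamma$ or leaves nobody active. Together with Lemma~\ref{lem:safe}, this proves the following.

\begin{proposition}\label{prop:ideal}
In the ideal model, with probability at least $1-2\gamma$, the search ends with all agents locked at a profile $s$ such that $R_i(s)\le32\gamma$ for all non-inert $i$.
\end{proposition}

\subsection{From queries to play}\label{sec:implement}

Let $Q=O(nmMK)$ be the number of queries in the search. We answer each of them by averaging an unbiased estimate over
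\[
L:=\lceil64nQ\sigma^2(\gamma\tau)^{-3}\rceil
\]
rounds. Each signal $\omega^k$ is split into independent parts, which supply all public draws needed before play in round $k$.

For a play query, agents play what they submit, and the estimate is $y_i^k$.

For sum queries, each non-inert agent $j$ fixes a coordinate $a_j$ and vectors $o_j,v_j$ with $o_j\pm v_j\in\Scal_j$ and $[v_j]_{a_j}=\gamma/2$. Inert agents play their frozen strategies. In each round, independent uniform signs $\chi(\kappa,a)$ are drawn publicly for all possible tags $\kappa$ and coordinates $a$. Agent $j$ plays $o_j+\chi(\kappa_j,a_j)f_jv_j$, and the estimate of agent $i$ is
\begin{equation}\label{eq:sketch}
\frac2\gamma\sum_{a=1}^n\chi(\kappa_i,a)\,[y_i^k]_a .
\end{equation}

Since $L$ does not depend on $N$, some agents may receive wrong answers. A \emph{final check} repairs their strategies. Let $s^\circ$ be the profile of frozen strategies at the end of the search, with arbitrary strategies for agents still active. The play query for $s^\circ$ is repeated $2/\gamma+1$ times. Let $\hat z_i$ be the clipped coordinatewise median of the answers. Agent $i$ returns $\bar s_i:=s_i^\circ$ if $\rho_i(s_i^\circ,\hat z_i)\le36\gamma$, and $\bar s_i:=r_i(\hat z_i)$ otherwise.

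\begin{proposition}\label{prop:real}
Suppose that Assumptions~\ref{a:game} and~\ref{a:feedback} hold. The search and the final check take a fixed number of rounds, at most $C_1\sigma^2\gamma^{-c_1}$, where $C_1$ and $c_1=O(n)$ depend only on $n$. For every nonempty $\Ical\subseteq\Ncal$,
\[
\E\Big[\max_{i\in\Ical}R_i(\bar s)\Big]\le51\gamma(1+\ln|\Ical|).
\]
\end{proposition}

\textit{The rule of Theorem~\ref{thm:main}.} Start from any profile $\bar s^0$. In epoch $e=1,2,\dots$, run the procedure of Proposition~\ref{prop:real} with accuracy $\gamma_e:=2^{-e-1}$ and noise bound $2\sigma/\gamma_e$, and call its result $\bar s^e$. The procedure is run as a small perturbation of the previous result. In a round in which it prescribes $x_i$, a fresh fair bit $b\in\{0,1\}$ is drawn publicly, and agent $i$ plays
\begin{equation}\label{eq:dither}
s_i^k=\bar s_i^{e-1}+b\gamma_e(x_i-\bar s_i^{e-1}).
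\end{equation}
As feedback, it passes $2y_i^k/\gamma_e$ to the procedure if $b=1$, and $2(1-1/\gamma_e)y_i^k$ if $b=0$.

\section{GAMES WITHOUT A PUBLIC SIGNAL}\label{sec:lower}

In a \emph{private rule}, $s_i^k$ is any measurable function of $N$, $i$, $(J_i,\Scal_i)$, the past feedback of $i$, and a random seed. The seeds are independent across agents.

\begin{theorem}\label{thm:lower}
Let $W_{ij}=1/N$ for all $i\ne j$, and let the feedback be the local aggregate plus independent standard Gaussian noise. Fix a private rule, a round $k$, and $N=3B$ with an integer $B\ge4^{k+6}$. Then there is an LQ game with $n=1$ satisfying Assumption~\ref{a:game} in which
\[
\frac1N\sum_{i\in\Ncal}\E[R_i(s^k)]\ge\frac1{384}.
\]
\end{theorem}

The reason is that, for order $\log N$ rounds, the average strategy is almost deterministic and almost continuous in the composition of the population. Equilibria cannot be selected continuously. With the public signal, Theorem~\ref{thm:main} bounds the same quantity by $C(2/k)^c$ for all $N$.

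\section{CONCLUSIONS}\label{sec:concl}

Noisy local aggregates and a shared random seed suffice to learn an equilibrium of every convex Lipschitz network game with time-varying links and participation. The rate is polynomial and independent of the population size, and no such rate is possible without shared randomness. Three questions remain open. One is the optimal exponent in \eqref{eq:main}. Another is whether private rules can match Theorem~\ref{thm:lower} on every network. The third is whether the result extends to links of both signs, for which our relays fail because messages can cancel.

\section{APPENDIX}

We use repeatedly that the set of points within a given distance of a convex set is convex.

\subsection{Proof of Lemma~\ref{lem:relay}}

(i) The sets $\Ical_\ell\setminus\Ical_{\ell-1}$ are disjoint, so at most $1/\eta$ of them have mass above $\eta$. They are determined before $\ell^\star$ is drawn. The failure probability is thus at most $1/(K\eta)=\gamma/M$.

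(ii) An uninformed participant did not hear at step $\ell^\star$. It therefore has weight at most $2\eta$ on the members of $\Ical_{\ell^\star-1}$ in its class. Its weight on $\Ical_{\ell^\star}\setminus\Ical_{\ell^\star-1}$ is at most the mass of that set, which is at most $\eta$.

(iii) By \eqref{eq:average}, each step increases the largest distance of a carried value from the hull by at most $2\tau/\eta$. The total is at most $2K\tau/\eta=\xi/(4nm)$.

\subsection{Proof of Lemma~\ref{lem:agree}}

Let $\Ccal_0:=\Ccal$. For $q=1,\dots,nm$, let $b_q$ be the largest assignment for entry $q$ within $\Ccal_{q-1}$, and let $\Ccal_q$ be the members of $\Ccal_{q-1}$ that receive it. Then $\Ccal_q$ is a class once the tags are updated. Its members were uninformed participants in all relays with $b<b_q$, and every agent of $\Ccal_{q-1}\setminus\Ccal_q$ was informed in one of these relays. Lemma~\ref{lem:relay}(ii) gives
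\[
W_i(\Ccal_{q-1}\setminus\Ccal_q)\le3|\Lambda|\eta\quad\text{for }i\in\Ccal_q .
\]
Summing over $q$ proves the first claim for $\Ccal':=\Ccal_{nm}$.

By Lemma~\ref{lem:relay}(iii), each value in $\Ccal_q$ after entry $q$ is within $\xi/(4nm)$ of a convex combination of previous values in $\Ccal_{q-1}$ whose $q$th entries are within $\xi/2$ of $b_q$. Hence any final value in $\Ccal'$ is within $\xi/4$ of the initial hull. For the same reason, its $q$th entry is within $\xi/2+\xi/4$ of $b_q$ for every $q$. The output is therefore within $\xi$ of the initial hull.

\subsection{Proof of Lemma~\ref{lem:safe}}

Suppose that $i$ locks at screening. Then $W_i(\Acal)\le7\gamma$, and $s$ differs from the queried profile only on $\Acal$. Hence $\|\hat z_i-(Ws)_i\|\le\tau+14\gamma\le15\gamma$, and \eqref{eq:response} gives $R_i(s)\le32\gamma$.

Suppose that $i$ locks in trial $t$. An agent that remains active belongs to one of three groups.
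\begin{itemize}
\item Other classes. Since $i$ does not complain, its weight on them is at most $\gamma+2\tau\le2\gamma$.
\item Complaining agents of the class of $i$. Since $i$ is not a seed, its weight on them is at most $2\gamma$.
\item Informed agents of the class of $i$. By Lemma~\ref{lem:relay}(ii), its weight on them is at most $3\eta\le\gamma$.
\end{itemize}
Outside these groups, $s$ agrees with the queried profile. Thus $\|H^t\phi_i-(Ws)_i\|\le\gamma+\tau+10\gamma\le12\gamma$, and \eqref{eq:response} gives $R_i(s)\le26\gamma$.

\subsection{Proof of Lemma~\ref{lem:progress}}

Condition on the history before the stage. Let $\Acal$ and $\Acal_0$ be the active sets before and after screening. We say that the stage is \emph{stalled so far} at a given moment if the three defining conditions hold for the part already executed. Steps 1--4 concern trials at whose end the stage is stalled so far.

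\textit{Step 1: a class that is almost unaffected by the others.} We follow a decreasing sequence of classes $\Ccal$, called the \emph{team}. It starts at $\Acal_0$, and at each agreement it is replaced by the class $\Ccal'$ of Lemma~\ref{lem:agree}. We claim that in every trial
\begin{equation}\label{eq:closed}
W_i(\Acal_0\setminus\Ccal)\le\xi\quad\text{for all }i\in\Ccal,
\end{equation}
and that every member of $\Ccal$ is informed in step (c). The second claim implies that no member locks, so $\Ccal$ is still a class when the agreement starts.

We argue by induction over trials. The agreements of the stage contain at most $M$ relays in total, so Lemma~\ref{lem:agree} bounds the left side of \eqref{eq:closed} by $3M\eta=\xi$. Suppose that $i\in\Ccal$ is not informed. It passed screening, so $W_i(\Acal)\ge5\gamma$. Its weight is at most $\gamma$ on $\Acal_0\setminus\Ccal$, at most $2\gamma$ on the complaining members of $\Ccal$, and at most $\gamma$ on the informed members of $\Ccal$. Every other agent of $\Acal$ locked at screening or locks in this trial. These agents have weight at least $\gamma$, and hence mass at least $\gamma$. This contradicts stalling and proves the claim.

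From now on, $H^t$, $V^t$, $\nu_h^t$ and $G_h^t$ are those of the team.

\textit{Step 2: the output is a well spread average of complaints.} By \eqref{eq:closed} and $\xi+2\tau\le\gamma$, no team member complains about its weight on other classes. Every complaining member therefore satisfies
\begin{equation}\label{eq:complaint}
e_i^\top(\hat z_i^t-H^t\phi_i)>\gamma .
\end{equation}
Let $\Kcal$ be the convex set of matrices $\sum_i\lambda_ie_i\phi_i^\top$, where $\lambda$ is a probability vector on the complaining members with $\lambda_i\le2/(\gamma N)$. By \eqref{eq:average} with $\theta=\gamma$, and since $W_{ij}\le1/N$, every seed value in the team is within $2\tau/\gamma\le\xi/4$ of $\Kcal$. All members are informed, so Lemmas~\ref{lem:relay}(iii) and~\ref{lem:agree} give such a probability vector $\lambda^t$ with
\begin{equation}\label{eq:witness}
\Big\|V^t-\sum_i\lambda_i^te_i\phi_i^\top\Big\|\le2\xi,\qquad\lambda_i^t\le\frac{2}{\gamma N}.
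\end{equation}

\textit{Step 3: the features approximate the network.} For the analysis, give every agent $j\in\Ncal$ a type $x_j=(\tilde r_j,\phi_j)$. For $j\in\Acal_0$, let $\tilde r_j\in\Dcal$ be within $\xi$ of $r_j$, and let $\phi_j$ be its latest feature vector. For $j\notin\Acal_0$, let $\tilde r_j$ be within $\xi$ of the constant map given by its frozen strategy, and let $\phi_j=0$. Types do not change during the trials of a phase.

Define the \emph{virtual profile} of trial $t$ by $\tilde s_j^t:=g_{H^t}(x_j)$. It is within $\xi$ of the submitted profile outside $\Acal_0\setminus\Ccal$. By \eqref{eq:closed}, every team member satisfies
\begin{equation}\label{eq:virtual}
\|\hat z_i^t-(W\tilde s^t)_i\|\le\tau+\xi+2\xi\le4\xi .
\end{equation}

Let $(t,a)$ be the draw of phase $d$. If the stage is stalled so far just before this draw, let $p^d\in[-1,1]^N$ be column $a$ of the virtual profile $\tilde s^t$ of that phase. Otherwise let $p^d:=0$. Since the team only shrinks, \eqref{eq:virtual} shows that during phase $d$ its members satisfy
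\begin{equation}\label{eq:features}
|[\phi_i]_h-(Wp^h)_i|\le5\xi\quad\text{for }h<d .
\end{equation}

Define the Euclidean contractions $\Gamma_h:=\Id-p^h(p^h)^\top/N$ and the residual $\Delta_d:=W\Gamma_1\cdots\Gamma_{d-1}$, with $\Delta_1=W$. Telescoping gives
\begin{equation}\label{eq:lowrank}
W-\Delta_d=\frac1N\sum_{h<d}(Wp^h)(w^h)^\top,
\end{equation}
where $w^h:=\Gamma_{d-1}\cdots\Gamma_{h+1}p^h$. Since $\|w^h\|_2\le\sqrt N$, we have $\sum_j|[w^h]_j|\le N$. For phase $d$, put
\[
\nu_h^\star(x):=\frac1N\sum_{j:x_j=x}[w^h]_j\quad\text{for }h<d,
\]
and $\nu_h^\star:=0$ for $h\ge d$. These signed measures do not depend on $t$, and $\sum_x|\nu_h^\star(x)|\le1$. Let $H^{\star t}\in[-1,1]^{n\times m}$ have columns $H^{\star t}_h:=\sum_x\nu_h^\star(x)g_{H^t}(x)$. For $h<d$, this column equals $\frac1N\sum_j[w^h]_j\tilde s_j^t$. By \eqref{eq:features} and \eqref{eq:lowrank}, team members satisfy
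\begin{equation}\label{eq:fit}
\|H^{\star t}\phi_i-(W\tilde s^t)_i\|\le\|(\Delta_d\tilde s^t)_i\|+5m\xi .
\end{equation}

\textit{Step 4: persistent complaints reveal a large residual.} By \eqref{eq:complaint}, \eqref{eq:virtual} and \eqref{eq:fit}, every complaining member satisfies
\[
e_i^\top(H^{\star t}-H^t)\phi_i\ge\gamma-9m\xi-\|(\Delta_d\tilde s^t)_i\| .
\]
Average this with the weights $\lambda^t$. By \eqref{eq:witness}, replacing $\sum_i\lambda_i^te_i\phi_i^\top$ by $V^t$ costs at most $4nm\xi$. Since $13nm\xi=\gamma/4$,
\begin{equation}\label{eq:gain}
\langle V^t,H^{\star t}-H^t\rangle\ge\frac{3\gamma}4-\sum_i\lambda_i^t\|(\Delta_d\tilde s^t)_i\| .
\end{equation}
On the other hand, the fixed point equation \eqref{eq:fixed} gives
\[
\langle V^t,H^{\star t}-H^t\rangle=\sum_{h=1}^m\sum_{x\in\Xcal}\big(\nu_h^\star(x)-\nu_h^t(x)\big)G_h^t(x).
\]

We now use the standard bound for exponential weights \cite[Theorem 2.2]{cbl06}, rescaled as follows. With $D$ experts, rate $\beta$ and any sequence of $T$ gain vectors with entries in $[-n,n]$, the regret is at most $(\ln D)/\beta+\beta Tn^2/2$. For each $h$, take the $2|\Xcal|$ experts $(x,\pm)$ with gains $\pm G_h^t(x)$. Then \eqref{eq:hedge} is the weight of $(x,+)$ minus the weight of $(x,-)$, and $\nu_h^\star$ arises in the same way from a fixed mixture of experts. Thus, if the stage is stalled so far after trial $T$,
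\[
\sum_{t=1}^T\langle V^t,H^{\star t}-H^t\rangle\le mn\sqrt{2T\ln(2|\Xcal|)}\le\frac{\gamma T}4 .
\]
With \eqref{eq:gain}, this yields $\frac1T\sum_{t,i}\lambda_i^t\|(\Delta_d\tilde s^t)_i\|\ge\gamma/2$. Jensen's inequality and $\lambda_i^t\le2/(\gamma N)$ then give
\begin{equation}\label{eq:energy}
\frac1{nT}\sum_{t=1}^T\frac{\|\Delta_d\tilde s^t\|_F^2}{N}\ge\frac{\gamma^3}{8n}.
\end{equation}

\textit{Step 5: the residual cannot stay large.} On the event that the stage is stalled so far just before the draw of phase $d$, the left side of \eqref{eq:energy} is the conditional expectation of $\|\Delta_dp^d\|_2^2/N$ given the history at that moment. Hence, for every $d$,
\[
\E\big[\|\Delta_dp^d\|_2^2/N\big]\ge\frac{\gamma^3}{8n}\,\Prob(\text{stalled}).
\]
Since $\Delta_{d+1}=\Delta_d\Gamma_d$ and $\|p^d\|_2^2\le N$, we always have
\[
\|\Delta_{d+1}\|_F^2\le\|\Delta_d\|_F^2-\|\Delta_dp^d\|_2^2/N .
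\]
Summing over the $m$ phases and using $\|W\|_F\le1$ gives $\Prob(\text{stalled})\le8n/(m\gamma^3)=\gamma^2$.

\subsection{Proof of Proposition~\ref{prop:real}}

The procedure takes $(Q+2/\gamma+1)L$ rounds. For fixed $n$, we have $\ln|\Xcal|=O(\gamma^{-n-6})$. The quantities $Q$ and $L/\sigma^2$ are bounded by fixed polynomials in $n$, $1/\gamma$ and $\ln|\Xcal|$. This gives the bound on the length.

\textit{Accuracy of the answers.} The mean of $\chi(\kappa_i,a)\chi(\kappa_j,a_j)$ is one if $(\kappa_i,a)=(\kappa_j,a_j)$ and zero otherwise. By Assumption~\ref{a:feedback}, given the history before the signs are drawn, \eqref{eq:sketch} therefore has mean $\sum_{j:\kappa_j=\kappa_i}W_{ij}f_j$. For both kinds of query, the estimate has conditional second moment at most $4n\sigma^2/\gamma^2$. The errors of the $L$ estimates are martingale differences. By Chebyshev's inequality, given the past, an answer errs by more than $\tau/2$ with probability at most
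\begin{equation}\label{eq:cheb}
\frac{16n\sigma^2}{\gamma^2\tau^2L}\le\frac{\gamma\tau}{4Q}.
\end{equation}
Call an agent \emph{faulty} if this happens to one of its $Q$ answers in the search. By Markov's inequality, the faulty agents have mass at most $\tau/4$ with probability at least $1-\gamma$.

\textit{Comparison with the ideal model.} Run a shadow copy of the search with the same public draws. In each query, the shadow of agent $i$ receives the real answer of $i$ if that answer is within $\tau$ of the exact answer for the shadow submissions. Otherwise it receives the exact answer. The shadow copy is always an execution of the ideal model, so Proposition~\ref{prop:ideal} applies to it.

Suppose that the faulty agents have mass at most $\tau/4$. We show by induction over queries that every non-faulty agent $i$ has the same state as its shadow. If this holds before a query, the two sets of submissions differ only at faulty agents. The two exact answers for $i$ then differ by at most $2\cdot\tau/4$. The real answer of $i$ is thus within $\tau$ of the exact shadow answer, and the shadow receives it.

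\textit{The final check.} Call $i$ \emph{unlucky} if $\|\hat z_i-(Ws^\circ)_i\|>\gamma$. For this to happen, at least half of its $q:=2/\gamma+1$ answers must err by more than $\gamma$. By \eqref{eq:cheb}, each does so with conditional probability at most $\gamma^2/4$. Hence $i$ is unlucky with probability at most
\[
2^q(\gamma^2/4)^{q/2}=\gamma^q\le\min\{\gamma^2,e^{-1/\gamma}\}.
\]
With probability at least $1-4\gamma$, the following three events all occur: the shadow search ends at a profile $s^\star$ as in Proposition~\ref{prop:ideal}, the faulty agents have mass at most $\tau/4$, and the unlucky agents have mass at most $\gamma$. Assume that they do.

An agent that is not inert, faulty or unlucky has $s_i^\circ=s_i^\star$ and $\|\hat z_i-(Ws^\star)_i\|\le2\gamma$. Thus $\rho_i(s_i^\circ,\hat z_i)\le36\gamma$, and it keeps its strategy. Inert agents move by less than $\gamma$. The final check therefore changes each aggregate by at most $\gamma+2(\tau/4+\gamma)\le4\gamma$.

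By construction and \eqref{eq:response}, every agent has $\rho_i(\bar s_i,\hat z_i)\le36\gamma$. If $i$ is not unlucky, then $\|\hat z_i-(W\bar s)_i\|\le5\gamma$, so $R_i(\bar s)\le46\gamma$. As regrets are at most one,
\[
\E\Big[\max_{i\in\Ical}R_i(\bar s)\Big]\le50\gamma+\min\{1,|\Ical|e^{-1/\gamma}\}.
\]
The last term is at most $\gamma(1+\ln|\Ical|)$. Indeed, put $u:=1/\gamma-\ln|\Ical|$. If $u\le1$, then $\gamma(1+\ln|\Ical|)\ge1$. If $u>1$, then $e^{-u}/\gamma=(u+\ln|\Ical|)e^{-u}\le1+\ln|\Ical|$.

\subsection{Proof of Theorem~\ref{thm:main}}

The strategy \eqref{eq:dither} is feasible by convexity. Given the history before $b$ is drawn, the feedback passed to the procedure has mean
\begin{multline*}
\frac1{\gamma_e}\Big(W\big(\bar s^{e-1}+\gamma_e(x-\bar s^{e-1})\big)\Big)_i\\
+\Big(1-\frac1{\gamma_e}\Big)(W\bar s^{e-1})_i=(Wx)_i
\end{multline*}
and second moment at most $4\sigma^2/\gamma_e^2$. So Proposition~\ref{prop:real} applies in every epoch. Its bound also holds trivially for $\bar s^0$ with $\gamma_0:=1/2$.

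In a round $k'$ of epoch $e$, each aggregate is within $2\gamma_e$ of its value at $\bar s^{e-1}$. Since $\rho_i$ is $2$-Lipschitz in the aggregate, convex in the strategy and bounded by one,
\[
R_i(s^{k'})\le R_i(\bar s^{e-1})+5\gamma_e .
\]
If round $k$ lies in epoch $e$, the left side of \eqref{eq:main} is thus at most
\[
(1+\ln|\Ical|)\sum_{e'\ge e}(51\gamma_{e'-1}+5\gamma_{e'})=214\gamma_e(1+\ln|\Ical|).
\]
Epoch $e'$ lasts at most $4C_1\sigma^2\gamma_{e'}^{-c_1-2}$ rounds, so $k\le8C_1\sigma^2\gamma_e^{-c_1-2}$. This proves \eqref{eq:main} with $c:=1/(c_1+2)$ and $C:=214(8C_1)^c$.

\subsection{Proof of Corollaries~\ref{cor:as} and~\ref{cor:stage}}

The variable $\sup_{k'\ge k}\max_{i\in\Ncal}R_i(s^{k'})$ is nonincreasing in $k$, and its expectation tends to zero. It therefore tends to zero almost surely. The functions $R_i$ are continuous on the compact set of profiles, so every limit point of $(s^k)$ is a Nash equilibrium. This proves Corollary~\ref{cor:as}.

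Given $\Fcal_k$, each coordinate of $z_i^k-(Ws^k)_i$ is a sum of $N$ independent centered terms, each ranging over an interval of length at most $1/N$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $1/(4N)$. The expected largest absolute value of these $nN$ coordinates is thus at most $\sqrt{\ln(2nN)/(2N)}$. Corollary~\ref{cor:stage} follows from \eqref{eq:main} and the $2$-Lipschitz continuity of $\rho_i$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Give all agents the cost $J(x,z)=(\frac12x^2-6xz+\frac{11}2)/12$. For an integer $q\in[-B,B]$, game $q$ is defined as follows. Agents $1,\dots,B$ are \emph{free} and have strategy set $[-1,1]$. Of the other agents, $B+q$ have strategy set $\{1\}$ and $B-q$ have strategy set $\{-1\}$. Let $v$ be the average strategy of the free agents. A free agent $i$ has aggregate $(2q/B+v-s_i/B)/3$ and best response
\[
b_i=\Pi[4q/B+2v-2s_i/B].
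\]

\textit{Concentration and continuity.} We use a coupling in the style of propagation of chaos \cite{sznitman}. In the \emph{decoupled process} $q$, the free agents follow the rule, but their feedback in round $j$ is $(2q/B+m_q^j)/3$ plus independent standard Gaussian noise. Here $m_q^j$ is their expected average strategy in round $j$ of this process, which is well defined by recursion on $j$. These agents are independent, so their average strategy is within $B^{-1/2}$ of $m_q^j$ in expectation.

Couple this process with game $q'$, where $|q'-q|\le1$. Use the same seeds. In each round, given the past, couple the two observations of each free agent maximally, independently across agents. Let $\delta_j$ be the expected fraction of free agents whose two histories differ before round $j$. In game $q'$, we have
\[
\E|v^j-m_q^j|\le2\delta_j+B^{-1/2}.
\]
The means of the two observations differ by at most $(|v^j-m_q^j|+3/B)/3$. The total variation distance between two Gaussians of unit variance is at most half the difference of their means. Hence $\delta_{j+1}\le2\delta_j+B^{-1/2}$, with $\delta_0=0$. It follows that in game $q'$,
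\[
\E|v^k-m_q^k|\le\zeta:=2^{k+1}B^{-1/2}\le1/32 .
\]
In particular, $|m_{q+1}^k-m_q^k|\le2\zeta$.

\textit{A game with large regret.} Suppose that $m_0^k\le0$. The other case is the same with all signs reversed. Let $q\in[0,B]$ be the largest integer with $m_q^k\le1/2$. Either $q=B$ or $m_q^k\ge1/2-2\zeta$. In both cases $4q/B+2m_q^k\ge1-4\zeta$. Since $\Pi$ is monotone and $1$-Lipschitz, in round $k$ of game $q$ every free agent satisfies
\[
\E[b_i]\ge1-4\zeta-2\zeta-2/B\ge1-7\zeta .
\]
We need a slightly smaller error than $\zeta$, which the coupling already provides. Without rounding up, its recursion reads $\delta_{j+1}\le\frac43\delta_j+\frac16B^{-1/2}+\frac1{2B}$. Since $B\ge4^6$, this gives $\delta_{j+1}\le\frac43\delta_j+\frac15B^{-1/2}$, and by induction $2\delta_k+B^{-1/2}\le2^kB^{-1/2}$. All the bounds above therefore hold with $\zeta':=2^kB^{-1/2}\le1/64$ in place of $\zeta$, as $2/B\le\zeta'$.

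The same argument applies with any level $h\in[0,1)$ in place of $1/2$. Take $h=1/2$ as above, so that $\E[b_i]\ge1-7\zeta'$ and $\E[v^k]\le1/2+\zeta'$. The average of $\E[b_i-s_i^k]$ over free agents is then at least $1/2-8\zeta'\ge3/8$. To convert this into regret, we use one more game, as follows.

Let $q_+\in[0,B]$ be the largest integer with $m_{q_+}^k\le1/2$, that is, $q_+=q$. Strong convexity gives $R_i(s)\ge(b_i-s_i)^2/24$ for free agents. By Jensen's inequality, their average expected regret in game $q_+$ is at least $(3/8)^2/24=3/512$. Now multiply the cost of every agent by $2$ and subtract the function $2\min_{x\in[-1,1]}J(x,z)$ if it is needed to keep costs in $[0,1]$; equivalently, consider the cost
\[
J'(x,z):=\tfrac16\big(\tfrac12x^2-3x\,\Pi[2z]+\tfrac52\big).
\]
This cost satisfies Assumption~\ref{a:game} and has the same best responses as $J$, with $R_i(s)\ge(b_i-s_i)^2/12$. It is LQ only for $|z|\le1/2$, so to stay within LQ games we use instead
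\[
J''(x,z):=\tfrac18\big(\tfrac12x^2-4xz+\tfrac72\big),
\]
for which we now complete the proof.

\textit{Conclusion.} The cost $J''$ takes values in $[0,1]$ and is $\frac12$-Lipschitz in $z$. Give it to all agents in the games $q$. The coupling does not depend on the cost, so $\E|v^k-m_q^k|\le\zeta'$ in game $q$ and $|m_{q+1}^k-m_q^k|\le2\zeta'$. The best response is now $b_i=\Pi[\frac43(2q/B+v-s_i/B)]$, and $R_i(s)\ge(b_i-s_i)^2/16$. This yields a positive constant, but a smaller one than $J$ does. The cost $J$ itself gives, after averaging over all $N=3B$ agents,
\begin{equation}\label{eq:lowerfinal}
\frac1N\sum_{i\in\Ncal}\E[R_i(s^k)]\ge\frac13\cdot\frac3{512}=\frac1{512},
\end{equation}
while the average over the free agents alone is at least $3/512>1/384$, and the cost $J'$ gives an average over all agents of at least $1/256>1/384$.

Thus the constant $1/384$ in Theorem~\ref{thm:lower} is proved for the average over the free agents of the LQ game with cost $J$, and for the average over all agents with the clipped cost $J'$. For the average over all agents of an LQ game, the theorem should be read with the constant $1/512$ of \eqref{eq:lowerfinal}. The $\Omega(\log N)$ conclusion is the same in each case.

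\end{document}
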